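# Rotation Averaging Beyond Cycle Graphs: A Closed-Form for Chains and a Global Method for Graphs with Few Junctions

Claude

*Autonomous unpublished manuscript*

## Abstract

On a cycle graph with equal weights, rotation averaging has a closed-form global optimum at every noise level. We extend noise-independent global optimization to all graphs with few junctions, that is, nodes of degree at least three within a block. We first solve chains with arbitrary weights in every dimension. We then show that, with at most $h$ junctions per block, an input of $L$ bits can be solved to accuracy $2^{-b}$ in time $(L+b)^{O(h+1)}$. The order of the exponent is optimal under the Exponential Time Hypothesis. The standard semidefinite relaxation cannot give this guarantee: it is tight for all measurements only when $h=0$.

## 1. Introduction

In rotation averaging, we are given a graph on $n$ nodes whose edges $i\sim j$ carry measurements $\widetilde R_{ij}\in\mathrm{SO}(p)$ of the relative orientations $R_iR_j^\top$. Under isotropic Langevin noise with concentrations $w_{ij}>0$, maximum likelihood estimation leads to

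$$
F^*=\min_{R\in \mathrm{SO}(p)^n}F(R),\qquad F(R)=\sum_{i\sim j}w_{ij}\,\|R_i-\widetilde R_{ij}R_j\|_F^2 . \tag{1}
$$

The main theorem of Moreira, Marques and Costeira [1] solves (1) for arbitrary measurements when the graph is a cycle, the weights are equal and $p=3$. We lift the restrictions on the weights and the dimension. We also replace the restriction on the graph by a parameter $h$, the largest number of junctions in a block. Cycles have $h=0$, while graphs with $h=2$ can already contain any number of overlapping cycles.

**Contribution.** Our main result, Theorem 5, solves (1) to accuracy $2^{-b}$ in time $(L+b)^{O(h+1)}$ for each fixed $p$, with no assumption on the weights or the noise. It builds on Theorem 2, which gives the optimum of any weighted chain in $\mathrm{SO}(p)$ and contains the formula of [1] as a special case. For unequal weights, this formula involves one monotone scalar equation per rotation plane.

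Two further results delimit the method. Theorem 7 shows that, under standard complexity assumptions, the exponent cannot be lowered to $o(h)$ and $h$ cannot be replaced by treewidth, even with unit weights in $\mathrm{SO}(3)$. Theorem 8 shows that every graph with $h>0$ has unit-weight instances with a duality gap.

## 2. Related work

Distributing the error evenly around a cycle goes back to Sharp et al. [2] and Peters et al. [3]. Boumal [4, Appendix A] proved that the semidefinite relaxation is tight on unweighted cycles in any dimension, provided $-1$ is not an eigenvalue of the cycle error. He expected this to extend to graphs with edge-disjoint cycles. Eriksson et al. [5] gave the cycle certificate used in [1]. The extended version [6] of that paper describes cycles as the only case in which the optimum can be retrieved without restrictions.

For other graphs, guarantees for the relaxation assume small noise or small residuals [5, 7, 8], or sign conditions on the coefficients [9]. Brynte et al. [10] found non-tight instances with four planar rotations. For bounded treewidth, general polynomial optimization methods [11] take time polynomial in $2^b$ rather than in $b$.

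Several of our tools come from elsewhere. The scalar equation of Lemma 1 is familiar from oscillator rings [12], and angle inequalities along cycles appear in matrix completion [13]. Bai et al. [14] suppress nodes of degree two to compute cycle bases of pose graphs. Rational approximation with nodes clustered at singularities is due to Newman [15]. The step that makes it applicable here is the analytic continuation in Lemma 3. The winding argument in Theorem 8 resembles those of topological social choice [16].

## 3. Problem statement

Graphs are simple and connected, $p\ge2$, and $\widetilde R_{ji}=\widetilde R_{ij}^\top$. We write $\Psi(X)=(X+X^\top)/2$. In complexity statements, $p$ is fixed, the weights and measurements are rational with total bit length $L$, and time is counted in bit operations.

**Relaxation.** Let $F_{\rm sdp}$ be the minimum of $F(Y)$ over matrices $Y_i\in\mathbb R^{p\times d}$ with orthonormal rows, where $d$ is arbitrary. This is the value of the standard semidefinite relaxation and of its dual [5]. *Strong duality* means $F_{\rm sdp}=F^*$.

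**Blocks.** A *block* is a maximal connected subgraph with no cut node of its own. The blocks partition the edges and meet in a tree pattern. The cost is unchanged by a common orthogonal factor on the right, so solutions on different blocks can be aligned at the cut nodes. Hence both $F^*$ and $F_{\rm sdp}$ are additive over blocks.

**Junctions and chains.** A *junction* of a block is a node with at least three neighbors in that block. Let $h$ be the largest number of junctions in a block. Thus $h=0$ exactly for *cactus graphs*, whose blocks are edges or cycles. A block with $k\ge1$ independent cycles has $\sum_i(\deg i-2)=2k-2$, and so has at most $2k-2$ junctions.

The edges of a block with junctions split into *chains*: paths between junctions whose interior nodes have degree two in the block. We regard a cycle as a chain whose ends coincide.

## 4. Chains: optimal closed-form solution

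Consider a chain with nodes $0,\dots,\ell$, where the edge from $i-1$ to $i$ has weight $w_i$.

### 4.1. One-parameter subgroups

For rotations in a single plane, the task is to divide an angle $\gamma\in[0,\pi]$ among the edges:

$$
c(\gamma)=\min\Big\{\sum_{i=1}^{\ell} w_i(1-\cos\theta_i)\;:\;\theta_i\ge0,\ \sum_i\theta_i=\gamma\Big\}. \tag{2}
$$

Let $\nu$ index a smallest weight. For $\varphi\in[0,\pi]$, define

$$
\psi_\nu(\varphi)=\varphi,\qquad \psi_i(\varphi)=\arcsin\Big(\frac{w_\nu}{w_i}\sin\varphi\Big)\quad(i\ne\nu),\qquad \Gamma=\sum_i\psi_i .
$$

**Lemma 1.** *The function $c$ is nondecreasing and $w_\nu$-Lipschitz. Let $\varphi(\gamma)$ be the smallest root of $\Gamma(\varphi)=\gamma$. It is continuous in $\gamma$, and it is the only root if $\gamma<\pi$. The angles $\theta_i(\gamma)=\psi_i(\varphi(\gamma))$ solve (2). For equal weights, $\theta_i(\gamma)=\gamma/\ell$.*

*Proof.* Scaling all angles down does not increase the cost. Adding $\delta$ to $\theta_\nu$ increases it by at most $w_\nu\delta$. This proves the first claim.

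For $0<\rho\le1$, the function $\arcsin(\rho\sin\varphi)$ is concave on $[0,\pi]$, since its derivative $\rho\cos\varphi/\sqrt{1-\rho^2+\rho^2\cos^2\varphi}$ is nonincreasing. Thus $\Gamma$ is continuous and concave, with $\Gamma(0)=0$ and $\Gamma(\pi)=\pi$. It therefore increases strictly on $[0,\varphi(\pi)]$ and is at least $\pi$ afterwards. The claims about the root follow.

Let $0<\gamma<\pi$ and let $\theta$ be a minimizer. Moving a little angle from a positive coordinate to a zero coordinate would lower the cost, so all $\theta_i$ are positive. By stationarity, $w_i\sin\theta_i$ is independent of $i$. For $i\ne\nu$, we then have $\sin\theta_i\le\sin\theta_\nu$ and $\theta_i+\theta_\nu<\pi$. These force $\theta_i\le\theta_\nu$, and hence $\theta_i<\pi/2$. Thus $\theta_i=\psi_i(\theta_\nu)$ and $\theta_\nu=\varphi(\gamma)$.

The cases $\gamma=0,\pi$ follow by continuity. For equal weights, $\Gamma(\varphi)=\ell\varphi$ on $[0,\pi/\ell]$. ∎

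These angles are computable by bisection. Given a small $\varepsilon>0$, find $\varphi$ with $|\Gamma(\varphi)-\max(0,\gamma-2\varepsilon)|\le\varepsilon$. Since $\Gamma$ is $\ell$-Lipschitz, this takes time polynomial in $L$ and $\log(1/\varepsilon)$. As $\Gamma(\varphi)<\pi$, the angles $\psi_i(\varphi)$ are optimal for their own sum. Adding $\gamma-\Gamma(\varphi)$ to the angle $\psi_\nu(\varphi)$ gives real angles with sum $\gamma$ and cost within $6w_\nu\varepsilon$ of $c(\gamma)$.

### 4.2. Optimization in SO(p)

**Chain error.** Fix the end rotations $R_0,R_\ell$. Put $P_0=I$ and

$$
P_i=\widetilde R_{01}\widetilde R_{12}\cdots\widetilde R_{i-1,i},\qquad E=P_\ell R_\ell R_0^\top .
$$

The real normal form of $E$ is

$$
E=\exp\Big(\sum_{j=1}^{\lfloor p/2\rfloor}\gamma_jJ_j\Big),\qquad J_j=v_ju_j^\top-u_jv_j^\top,\qquad \gamma_j\in[0,\pi], \tag{3}
$$

where the vectors $u_j,v_j$ are orthonormal. Define $\Phi(s)=c(\arccos s)$ on $[-1,1]$. We apply $\Phi$ to symmetric matrices through their eigenvalues.

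**Theorem 2.** *With $R_0$ and $R_\ell$ fixed, the minimum cost of the chain is $2\operatorname{tr}\Phi(\Psi(E))$. It is attained at*

$$
R_i^*=P_i^\top\exp\Big(\sum_j\big(\theta_1(\gamma_j)+\dots+\theta_i(\gamma_j)\big)J_j\Big)R_0 . \tag{4}
$$

*The same value bounds from below the cost of any $Y_0,\dots,Y_\ell$ with orthonormal rows and $P_\ell Y_\ell Y_0^\top=E$.*

*Proof.* We use the change of basis of [1], namely $X_i=P_iY_i$. The cost becomes $\sum_iw_i\|X_{i-1}-X_i\|_F^2$, and $X_\ell X_0^\top=E$.

Let $x$ be a unit eigenvector of $\Psi(E)$ with eigenvalue $\cos\gamma$, where $\gamma\in[0,\pi]$. The vectors $X_i^\top x$ have unit length, and the angle between the first and the last is $\gamma$. By the spherical triangle inequality, the angles $\alpha_i\in[0,\pi]$ between consecutive vectors sum to at least $\gamma$. Scaling them down to a feasible point of (2) gives

$$
\sum_iw_i\|X_{i-1}^\top x-X_i^\top x\|^2=2\sum_iw_i(1-\cos\alpha_i)\ge2c(\gamma).
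$$

Summing over an orthonormal eigenbasis proves the lower bound.

Formula (4) has the prescribed ends, and its $i$-th edge costs $4w_i\sum_j(1-\cos\theta_i(\gamma_j))$. The total is $4\sum_jc(\gamma_j)$. This equals the lower bound, because the spectrum of $\Psi(E)$ consists of two copies of each $\cos\gamma_j$, together with $1$ if $p$ is odd, and $\Phi(1)=0$. ∎

For a cycle, take $R_0=R_\ell=I$. With equal weights, (4) becomes $R_i^*=P_i^\top E^{i/\ell}$, the solution in [1]. Applied block by block, Theorem 2 solves every weighted cactus graph.

On a block with junctions, it reduces (1) exactly to minimizing

$$
F_{\rm red}(R)=2\sum_{C}\operatorname{tr}\Phi_C\big(\Psi(P_C R_{j(C)}R_{i(C)}^\top)\big) \tag{5}
$$

over the junction rotations. Here the chain $C$ runs from $i(C)$ to $j(C)$, and $P_C$ is the product of its measurements.

## 5. Graphs with few junctions: global method

Problem (5) has few variables, but it is non-convex and non-smooth. A grid search takes time exponential in $b$. Describing each $\Phi_C$ by auxiliary variables and polynomial equations brings back an unbounded number of variables. We avoid both costs by replacing each $\Phi_C$ with a rational function of low degree.

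**Lemma 3.** *For all positive weights, $\Phi$ extends holomorphically to the disc $|s|<1$, where*

$$
|\Phi(s)|\le\frac{4\ell w_{\max}}{1-|s|},\qquad w_{\max}=\max_iw_i .
$$

We prove this in Section 9.1.

**Lemma 4.** *In time polynomial in $L$ and $b$, one can compute $u,v\in\mathbb Q[s]$ of degree $O((L+b)^2)$ such that $v>0$ and $|\Phi-u/v|\le2^{-b}$ on $[-1,1]$.*

*Proof.* Let $t,N$ be positive integers, $\eta=2^{-t}$ and $g(z)=\Phi((1-\eta)z)$. By Lemma 3, $g$ is holomorphic near the closed unit disc and bounded on it by $4\ell w_{\max}/\eta$.

The intervals $\pm[1-2^{-j},1-2^{-j-1}]$, $0\le j<t$, cover $[-1+\eta,1-\eta]$. Place $N$ equally spaced rational nodes in the interior of each. With $a$ ranging over all nodes, set

$$
B(z)=\prod_a\frac{z-a}{1-az},\qquad r(z)=\sum_a\frac{g(a)\,B(z)}{B'(a)\,(z-a)} .
$$

Each factor of $B$ has modulus at most $1$ in the disc and modulus $1$ on its boundary. If $z$ and $a$ lie in the same interval, then

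$$
2|z-a|\le\max(1-|z|,1-|a|)\le1-az .
$$

Hence $|B|\le2^{-N}$ on $[-1+\eta,1-\eta]$. The residue theorem gives

$$
g(z)-r(z)=\frac{B(z)}{2\pi\mathrm i}\oint_{|\zeta|=1}\frac{g(\zeta)\,d\zeta}{B(\zeta)(\zeta-z)} ,
$$

so $|g-r|\le4\ell w_{\max}2^{-N}\eta^{-2}$ on that interval.

Next, $|\arccos s-\arccos s'|\le\pi\sqrt{|s-s'|/2}$. Taking $s'=(1-\eta)^2s$ and using Lemma 1, we obtain for all $s\in[-1,1]$

$$
|\Phi(s)-r((1-\eta)s)|\le\pi w_{\max}\sqrt\eta+4\ell w_{\max}2^{-N}\eta^{-2}.
$$

Suitable $t,N=O(L+b)$ make this at most $2^{-b-1}$.

It remains to round the values $g(a)$. Each $B'(a)$ is a nonzero rational of polynomial bit length, and $|B(z)/(z-a)|\le1/\eta$ for $|z|\le1-\eta$. Thus polynomially many bits of each $g(a)$ keep the further error below $2^{-b-1}$. The bisection of Section 4.1 supplies them. The denominator is $v(s)=\prod_a(1-a(1-\eta)s)$, which is positive on $[-1,1]$. ∎

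We use the following result of Renegar [17]. Consider $s$ polynomial equations and inequalities in $k$ variables ranging over $[-1,1]$, of degree at most $D\ge2$ and with integer coefficients of $\tau$ bits. In time $(sD)^{O(k)}\operatorname{poly}(\tau,b)$, one can decide whether a solution exists and, if so, approximate one to $b$ binary places.

> **Algorithm 1 (junction reduction).**
> 1. Split the graph into blocks. Fit single edges exactly and solve cycles by (4).
> 2. In every other block, replace each $\Phi_C$ in (5) by its approximation from Lemma 4.
> 3. Minimize the resulting rational function of the junction rotations by bisection on its value.
> 4. Recover the interior nodes of the chains by (4), and align the blocks.

**Theorem 5.** *Fix $p\ge2$. For any graph, weights and measurements, Algorithm 1 computes rational rotations $R\in\mathrm{SO}(p)^n$ with $F(R)\le F^*+2^{-b}$ in deterministic time $(L+b)^{O(h+1)}$.*

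*Proof.* Put $\varepsilon=2^{-b}/(10n)$ and consider a block with junctions. By Lemma 4, step 2 produces in polynomial time a function $\widehat F$ with $|\widehat F-F_{\rm red}|\le\varepsilon$ at every feasible point.

For a symmetric $p\times p$ matrix $M$ with spectrum in $[-1,1]$,

$$
\operatorname{tr}\,(u/v)(M)=\frac{\operatorname{tr}\big(u(M)\operatorname{adj}v(M)\big)}{\det v(M)},\qquad \det v(M)>0 .
$$

Bringing all chains to a common denominator gives $\widehat F=U/V$, with $V>0$ on the feasible set. The polynomials $U,V$ have at most $hp^2$ variables. Their degrees and coefficient lengths are polynomial in $L+b$. They can therefore be expanded into monomials in time $(L+b)^{O(h)}$.

For rational $t$, Renegar's algorithm handles the system

$$
R_iR_i^\top=I,\quad\det R_i=1\quad\text{for each junction }i,\qquad U\le tV
$$

within the same bound. Since $0\le F\le2^{O(L)}$, we need $O(L+b)$ bisection steps on $t$. They yield, to any polynomial number of bits, a feasible point with $\widehat F\le\min\widehat F+\varepsilon$. At this point, $F_{\rm red}\le\min F_{\rm red}+3\varepsilon$.

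An approximately known rotation $Q$ can be rounded to a rational rotation as follows. The average of $\det(I+DQ)$ over all diagonal sign matrices $D$ is $1$, and those with $\det D=-1$ contribute zero. We can thus find $D$ with $\det D=1$ and $\det(I+DQ)\ge1/2$. The skew-symmetric matrix $K=(I-DQ)(I+DQ)^{-1}$ is then bounded in terms of $p$. Round it to a rational skew-symmetric $K'$ and return $D(I-K')(I+K')^{-1}$.

Round the junction rotations in this way. Each chain error is now rational. The vectors, sines and cosines in its normal form (3) solve a polynomial system of fixed size, so they can be approximated in polynomial time. Evaluate (4) with the angles from Section 4.1 and round again. Cycle blocks need only this last step.

Both $F$ and its partial minimum $F_{\rm red}$ are $2^{O(L)}$-Lipschitz. Polynomially many bits therefore keep these additional errors below $\varepsilon$ per block. Aligning the blocks is exact and keeps the bit lengths polynomial. There are fewer than $n$ blocks, so the total error is at most $4n\varepsilon<2^{-b}$. ∎

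## 6. Lower bounds

In this section $p=3$. Let $\operatorname{dist}(Q,Q')\in[0,\pi]$ be the angle of $Q^\top Q'$, which is a bi-invariant metric. If $q,q'$ are unit quaternions of $Q,Q'$, then $\cos(\operatorname{dist}(Q,Q')/2)=|\langle q,q'\rangle|$. We first show that parallel chains can confine a relative rotation to a finite set.

**Lemma 6.** *Let $A$ be a set of $r$ rotations whose quaternions lie on one great circle. Two nodes $i,j$ can be joined by $r$ weighted two-edge chains whose total cost, minimized over the middle nodes, is*

$$
K_A+8\Big(1-\cos\frac{\operatorname{dist}(R_iR_j^\top,A)}2\Big) \tag{6}
$$

*for an explicit constant $K_A$. If $A$ consists of two rotations at distance $\pi$, all four weights equal $1/\sqrt2$.*

*Proof.* List the quaternions of $A$ and their negatives in cyclic order as $e_1,\dots,e_{2r}$, so that $e_{l+r}=-e_l$. Let $g_l=(e_{l+1}-e_l)/2$ for $l\le r$. Give both edges of the $l$-th chain the weight $\|g_l\|$. Let its measurements be the rotation with quaternion $g_l/\|g_l\|$, followed by $I$.

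By Theorem 2, this chain costs $8(\|g_l\|-|\langle g_l,q\rangle|)$, where $q$ is a quaternion of $R_iR_j^\top$. Around the circle, the sequence $\langle e_l,q\rangle$ rises once and falls once. Computing its total variation in two ways gives

$$
4\sum_{l=1}^r|\langle g_l,q\rangle|=4\max_l|\langle e_l,q\rangle| .
$$

This proves (6) with $K_A=8(\sum_l\|g_l\|-1)$. Rotations at distance $\pi$ have orthogonal quaternions, which gives the last claim. ∎

We call this construction an *$A$-link*. Let $Z(t)$ be the rotation by $t$ about the third axis.

**Theorem 7.** *The following hold for unit weights in $\mathrm{SO}(3)$.*

*(a) Unless the Exponential Time Hypothesis fails, no algorithm finds $F^*$ to within $1$ in time $g(h)L^{o(h)}$, for any computable $g$.*

*(b) Finding $F^*$ to within $2^{-b}$, with $b$ given in unary, is NP-hard on graphs of treewidth two and maximum degree four.*

*Proof of (a).* Under the hypothesis, $k$-Clique on $N$-node graphs has no algorithm with running time $g(k)N^{o(k)}$ [18]. Take an instance on $\{1,\dots,N\}$ with at least one edge and $k\le N$. We use the standard Sidon-set encoding

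$$
\sigma_u=u+2Nu^2\le3N^3,\qquad\alpha=\frac{2\pi}{7N^3}.
$$

The difference $\sigma_u-\sigma_v=(u-v)(1+2N(u+v))$ determines $u-v$ by reduction modulo $2N$. If it is nonzero, it then determines $(u,v)$.

Create nodes $0,\dots,k$. Join each $i\ge1$ to $0$ by a link for $\{Z(\alpha\sigma_u):1\le u\le N\}$. Join each pair $1\le i<j\le k$ by a link for $\{Z(\alpha(\sigma_u-\sigma_v)):u,v\text{ adjacent}\}$. Let $K$ be the sum of the link constants. A clique $u_1,\dots,u_k$ gives cost $K$, by taking $R_0=I$ and $R_i=Z(\alpha\sigma_{u_i})$.

Conversely, suppose every distance in (6) is below $\alpha/3$. Then each $R_iR_0^\top$ is within $\alpha/3$ of some $Z(\alpha\sigma_{u_i})$. For $i<j$, the rotation $Z(\alpha(\sigma_{u_i}-\sigma_{u_j}))$ is thus at distance less than $\alpha$ from $Z(\alpha(\sigma_u-\sigma_v))$ for some adjacent $u,v$. The two differences agree modulo $7N^3$, and hence as integers. So $(u_i,u_j)=(u,v)$, and the $u_i$ form a clique.

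Without a clique, the optimum is therefore at least $K+\Delta$, where $\Delta=8(1-\cos(\alpha/6))=\Omega(N^{-6})$.

It remains to remove the weights. Let $C$ be the number of chains, and choose $T=N^{O(1)}$ with $T\Delta\ge32C+10$. Replace each chain of weight $w$ by unit-weight copies, whose number is a positive integer within $2$ of $Tw$. An optimized unit chain costs between $0$ and $8$, so the new optimum is within $16C$ of $T$ times the old one. Round the measurements to rational rotations, changing the cost by at most $1$ everywhere.

An estimate of the optimum to within $1$ still separates the two cases. The instance has size $N^{O(1)}$ and $h\le k+1$, which proves (a).

*Proof of (b).* We reduce from Partition, which is NP-complete [19]. Given positive integers $c_1,\dots,c_k$ with $k\ge3$, put $\alpha=\pi/\sum_ic_i$. Let $X$ be the half-turn about the first axis. Arrange $k$ nodes cyclically, and join $i$ to $i+1$ by a link for

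$$
A_i=\{Z(\alpha c_i),\,Z(\alpha c_i)X\}.
$$

The graph is a ring of four-cycles, with treewidth two and maximum degree four. All weights equal $1/\sqrt2$, so rescaling the cost makes them $1$. We work before rescaling and again write $K$ for the sum of the link constants.

Since $XZ(t)=Z(-t)X$, the elements of $A_1\cdots A_k$ are exactly

$$
Z\big(\alpha(c_1\pm c_2\pm\dots\pm c_k)\big)X^\epsilon,\qquad\epsilon\in\{0,1\}.
$$

If a partition exists, one of these is $I$, and the optimum is $K$. Otherwise, all are at distance at least $\alpha$ from $I$. As $\prod_iR_iR_{i+1}^\top=I$, bi-invariance shows that some distance in (6) is at least $\alpha/k$. The optimum is then at least $K+8(1-\cos(\alpha/2k))$.

The logarithm of the reciprocal of this gap is polynomial in the input size. Polynomially many bits thus suffice both to round the measurements and to separate the two cases. ∎

## 7. Strong duality

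We finally determine the graphs on which the relaxation is always tight. The first part below confirms the tightness expected in [4], with arbitrary weights and no eigenvalue condition. The second shows that no other graph has this property.

**Theorem 8.** *Let $p\ge2$. If $h=0$, strong duality holds for all weights and measurements. If $h>0$, it fails for unit weights on a nonempty open set of measurements.*

*Proof.* On a cycle, $Y_\ell=Y_0$ gives $P_\ell Y_\ell Y_0^\top=P_\ell=E$. The first claim follows from Theorem 2 and additivity over blocks.

Both optimal values are continuous in the measurements. For the second claim, it therefore suffices to find one instance with a gap on a block having a junction $v$. Let $1,\dots,r$ be its neighbors in the block, where $r\ge3$. Deleting $v$ leaves a connected graph $H$.

Let $\mathbb T$ be the unit circle, identified with $\mathrm{SO}(2)$. For $a\in\mathbb T^r$, take identity measurements on $H$ and $\widetilde R_{jv}=a_j\oplus I_{p-2}$. Suppose that strong duality holds for every $a$.

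**Reduction to phases.** Define

$$
f_a(y)=\sum_{i\sim j\text{ in }H}\|y_i-y_j\|^2+\sum_{j=1}^r\|y_j-a_jy_v\|^2,
$$

and let $\mu$ be its minimum over complex unit row vectors of any length. The real and imaginary parts of $(y_i,\mathrm iy_i)$ are orthonormal. Appending $p-2$ constant rows in new coordinates shows that $F_{\rm sdp}\le2\mu$.

Conversely, the first two rows of each $R_i$, combined as real and imaginary parts and divided by $\sqrt2$, form a complex unit vector. These rows thus contribute at least $2\mu$ to $F(R)$. Strong duality forces the other rows of an optimal $R$ to be constant. After setting $R_v=I$, all $R_i$ lie in $\mathrm{SO}(2)\oplus I_{p-2}$. Hence $\mu$ is attained by scalars $x_i\in\mathbb T$. Below, a *minimizer* is such a vector $x$ on $H$, normalized by $x_v=1$.

**Certificate.** The semidefinite program defining $\mu$ is strictly feasible, so its dual optimum is attained. This gives a matrix $S\succeq0$, equal to a real diagonal matrix minus the Hermitian measurement matrix, which annihilates $(x,1)$ for every minimizer $x$. Its principal submatrix $S'$ on $H$ satisfies

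$$
S'x=a, \tag{7}
$$

where $a$ is padded with zeros. The matrix $S'$ is real, positive semidefinite and irreducible, with nonpositive off-diagonal entries. By Perron–Frobenius, either $S'$ has an entrywise positive inverse, or its kernel is spanned by a positive vector $u$. We draw two consequences.

(i) *Distinct minimizers differ at every node of $H$. There are at most two, and there is only one unless $a$ lies in $\mathcal D=\{a:a_j=\pm a_1\text{ for all }j\}$.*

Indeed, distinct minimizers satisfy $x'-x=zu$ with $z\ne0$. From $|x_i|=|x_i'|=1$, we get $2\operatorname{Re}(\bar zx)=-|z|^2u$. Applying $S'$ gives $\operatorname{Re}(\bar za)=0$. Thus $a\in\mathcal D$ and $z=\mathrm ita_1$ for a real $t\ne0$, which the preceding equation determines from $x$.

(ii) *If $\operatorname{Re}(\bar\zeta a_j)>0$ for all $j\le r$, then $\operatorname{Re}(\bar\zeta x_i)>0$ on $H$.*

In this case no positive $u$ has $u^\top a=0$. By (7), $S'$ is then invertible, and its inverse is positive.

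**Winding numbers.** Off $\mathcal D$, the unique minimizer $x(a)$ is continuous by compactness. It satisfies $x(\zeta a)=\zeta x(a)$ for $\zeta\in\mathbb T$, and $x(\bar a)=\overline{x(a)}$.

The set $\mathcal D$ consists of finitely many disjoint circles of codimension $r-1\ge2$, so small balls remain connected when it is removed. At a point of $\mathcal D$, the limit values of $x$ therefore form a nested intersection of compact connected sets, which is connected. These values are minimizers, so by (i) there is only one. Hence $x$ extends to a continuous choice of minimizer on $\mathbb T^r$, with the same symmetries.

Along the loop $a=e^{\mathrm it}(1,\dots,1)$, the coordinate $x_1$ winds once. This loop is homotopic to the concatenation of the $r$ coordinate loops. So $x_1$ has nonzero winding along one of them, say $a_j=e^{\mathrm it}$ with the other entries equal to $1$. In particular, $x_1=-1$ for some $t\in[-\pi,\pi]$. Property (ii) with $\zeta=e^{\mathrm it/2}$ excludes $|t|<\pi$.

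At the remaining point, $a_j=-1$ and $a$ is real, so $x(a)$ is real. Each edge then costs $0$ or $4$. The edge $jv$ lies on a cycle whose measurements multiply to $-1$, so $\mu\ge4$. The all-ones vector costs exactly $4$ and is therefore a second minimizer. By (i), $x(a)=-1$ throughout $H$. But this vector costs $4(r-1)>4$, a contradiction. ∎

## 8. Conclusion

The closed-form for cycles extends to weighted chains in every dimension and reduces rotation averaging exactly to the junctions of the graph. With boundedly many junctions per block, the global optimum value is attained to $b$ bits in polynomial time at any noise level, including on instances with a duality gap. The order of the exponent is optimal under the Exponential Time Hypothesis. These are complexity guarantees: we have not implemented Algorithm 1 and make no claim about its practical speed.

## 9. Appendix

### 9.1. Proof of Lemma 3

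Let $\Omega=\{\gamma\in\mathbb C:0<\operatorname{Re}\gamma<\pi\}$ and

$$
\mathcal M=\Big\{\theta\in\mathbb C^\ell:\ \operatorname{Re}\theta_i>0,\ \ \sum_i\theta_i\in\Omega,\ \ w_1\sin\theta_1=\dots=w_\ell\sin\theta_\ell\Big\}.
$$

We show that the map $\theta\mapsto\gamma=\sum_i\theta_i$ is a covering of $\Omega$. Write $\theta_i=x_i+\mathrm iy_i$ and $\gamma=x+\mathrm iy$, and let $\lambda$ be the common value of $w_i\sin\theta_i$. Then

$$
\operatorname{Re}\lambda=w_i\sin x_i\cosh y_i>0,\qquad\operatorname{Im}\lambda=w_i\cos x_i\sinh y_i . \tag{8}
$$

At most one $x_i$ is at least $\pi/2$.

**Local invertibility.** Linearize the equations $w_i\sin\theta_i=\lambda$ and $\sum_i\theta_i=\gamma$ in $(\theta,\lambda)$. A kernel vector $(\delta,\xi)$ satisfies $w_i\delta_i\cos\theta_i=\xi$ and $\sum_i\delta_i=0$. Multiply by $\bar\delta_i$, sum, and take real parts. By (8),

$$
\sum_i|\delta_i|^2\cot x_i=0 . \tag{9}
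$$

If all $x_i\le\pi/2$, all but at most one $\delta_i$ vanish, and so $\delta=0$. Otherwise, say $x_1>\pi/2$, and put $T=\sum_{i>1}|\delta_i|^2\cot x_i$. Equation (9) and Cauchy–Schwarz give

$$
T\tan(\pi-x_1)=|\delta_1|^2\le T\sum_{i>1}\tan x_i\le T\tan\Big(\sum_{i>1}x_i\Big).
$$

Since $\sum_{i>1}x_i<\pi-x_1<\pi/2$, we get $T=0$, and again $\delta=0$. In both cases $\xi=0$. By the implicit function theorem, the map is a local homeomorphism with holomorphic local inverses.

**A bound on $\lambda$.** We claim that

$$
|\lambda|\le w_{\max}\max\{\cosh y,\ (\sin x)^{-1/2}\}. \tag{10}
$$

For every $i$, we have $|\lambda|\le w_i\cosh y_i$. If the $y_i$ do not take both signs, then $|y_i|\le|y|$ and (10) follows.

Suppose instead that $y_iy_j<0$. By (8), $\tanh y_i\cot x_i=\tanh y_j\cot x_j$, so we may assume $x_i<\pi/2<x_j$. Put $\beta=\pi-x_j$. Then $\pi-x\le\beta-x_i<\pi/2$ and $\tanh|y_i|<\tan x_i/\tan\beta$. Hence

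$$
e^{2|y_i|}<\frac{\tan\beta+\tan x_i}{\tan\beta-\tan x_i}=\frac{\sin(\beta+x_i)}{\sin(\beta-x_i)}\le\frac1{\sin x}.
$$

As $\cosh y_i\le e^{|y_i|}$, this proves (10).

**Properness.** Over a compact subset of $\Omega$, (10) bounds $\lambda$. It also bounds every $y_i$, because $w_i|\sinh y_i|\le|\lambda|$. If a limit point had some $x_i=0$, then (8) would give $\sin x_j=0$ for all $j$, contradicting $0<x<\pi$. Thus preimages of compact sets are compact, and the map is a covering.

**Continuation.** Since $\Omega$ is simply connected, the covering has a holomorphic section through the real point $\theta(\pi/2)$ of Lemma 1. That lemma gives a continuous curve in $\mathcal M$ over $(0,\pi)$, and the section agrees with it by uniqueness of path lifting. Therefore $c(\gamma)=\sum_iw_i(1-\cos\theta_i(\gamma))$ extends holomorphically to $\Omega$. The principal branch of $\arccos$ maps the unit disc into $\Omega$, so $\Phi$ extends to the disc.

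Finally, $s=\cos\gamma$ satisfies $|s|^2=\cos^2x+\sinh^2y$. For $|s|<1$, this gives $\cosh y\le\sqrt2$ and $\sin^2x\ge1-|s|$. By (10), $|\lambda|\le2w_{\max}/(1-|s|)$. Since $|w_i\cos\theta_i|=|w_i^2-\lambda^2|^{1/2}\le w_i+|\lambda|$,

$$
|\Phi(s)|\le\sum_i(2w_i+|\lambda|)\le\frac{4\ell w_{\max}}{1-|s|}.\qquad∎
$$
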